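# Random Entry Selection Can Remove the Robustness of Multi-task Diffusion APA to Correlated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine projection algorithm (APA) is chosen because it copes with correlated inputs. We ask whether this property survives partial diffusion, in which the nodes of a multi-task network exchange only some entries of their estimates. We assume symmetric combination weights, selections independent over time, inputs independent across nodes, and at least one cluster with two or more nodes. The delay lines and the reuse of data are treated exactly.

For stationary inputs with full-rank data matrices, the excess error of the unregularized algorithm is at least proportional to the prediction gain of the neighbors' inputs. For sinusoids over a weak white Gaussian floor we obtain matching upper and lower bounds. These require a step size $\mu\le1$, a multi-task strength of at most $1/4$, and a filter length and projection order above twice the number of sinusoids. Let $\kappa$ be the order of the eigenvalue spread, and set the APA regularization to the floor power. The misadjustment then has order $\mu$ when whole vectors are sent at random times, $\mu+\mu^2\kappa$ under coordinated entry selection, and $\mu\kappa$ under uncoordinated entry selection. Among schemes that send a random orthogonal projection of the estimate, the loss is avoided at every frequency exactly by those that send nothing, everything, the even part or the odd part.

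## I. Introduction

In an adaptive network, each node runs an adaptive filter on its own data and exchanges estimates with its neighbors. Diffusion strategies do this by alternating local adaptation with local averaging [2]. In a multi-task network the nodes form clusters with different but related parameter vectors. Averaging then takes place inside clusters, and a regularizer couples different clusters [3].

Partial diffusion [4], [5] lowers the communication load by sending $M$ of the $L$ entries of each estimate. Gogineni and Chakraborty [1] combined it with the multi-task strategy and with the APA [6], [7]. They considered uncoordinated, coordinated and periodic selection, and concluded that the strategy is robust to correlated inputs. Their analysis treats the regressors as independent of the current estimates. It ends in a recursion of dimension $L^2N^2$ and does not determine how the error depends on the input correlation.

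Related effects are known for gradient algorithms. Wang et al. [8] computed the small-step error of diffusion with masked gradients. The closest idea is due to Philippenko and Dieuleveut [9]. For least squares with a central server, they showed that sparsification destroys the structure of the gradient noise while partial participation keeps it. For compressed diffusion LMS with independent regressors, Carpentiero et al. [10] proved an upper bound with a compression term that depends on the conditioning, but their lower bound has no such term. Stability with dependent regressors is studied in [11], [12]. We know of no earlier matching bounds in the eigenvalue spread for partial diffusion.

In this paper we show that the three schemes of [1] behave very differently at the same average load. The table is for sinusoids over a white floor, under the assumptions of Section II, with at least one cluster of two or more nodes. Its entries hold up to constant factors.

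| Selection | Misadjustment, regularization at the floor power | Learning time at misadjustment $\mathcal M_0\le1$, best admissible tuning |
|---|---|---|
| All-or-nothing, full diffusion, or even–odd | $\mu$ | $1/\mathcal M_0$ |
| Coordinated entries | $\mu+\mu^2\kappa$ | $1/\mathcal M_0+\sqrt{\kappa/\mathcal M_0}$ |
| Uncoordinated entries | $\mu\kappa$ | $\sqrt\kappa/\mathcal M_0$ |

The APA learns the weakly excited directions quickly by accepting large weight noise in them, where it hardly affects the output. Entry selection moves part of that noise into the strongly excited directions. Coordinated combining preserves cluster averages, so the leaked noise is soon averaged out. Uncoordinated combining does not, as is familiar from randomized averaging [13], and the leak accumulates for about $1/\mu$ iterations.

## II. Multi-task Learning and Problem Formulation

Consider a connected undirected network of $N$ nodes, partitioned into connected clusters. We write $k\sim l$ for an edge inside a cluster and $k\leftrightarrow l$ for an edge between clusters. Node $k$ observes

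$$d_k(n)=\mathbf u_k^T(n)w_k^\star+\nu_k(n),\qquad \mathbf u_k(n)=[u_k(n),\dots,u_k(n-L+1)]^T,\tag{1}$$

where $w_k^\star$ is constant on each cluster. All signals are defined for $n\in\mathbb Z$. The inputs are independent across nodes. The noise is i.i.d. over nodes and time, independent of the inputs, with mean zero and variance $\sigma^2>0$.

Let $U_k(n)$ be the $P\times L$ matrix with rows $\mathbf u_k^T(n-i)$, $0\le i<P$. The vectors $\mathbf d_k(n)$ and $\mathbf v_k(n)$ stack the corresponding samples of $d_k$ and $\nu_k$. Put

$$W_k=U_k^T(\varepsilon I+U_kU_k^T)^{-1},\qquad Z_k=W_kU_k,$$

so that $0\preceq Z_k\preceq I$. Let $e_0,\dots,e_{P-1}$ be the standard basis of $\mathbb R^P$, and let $h_k=W_ke_0$.

### A. Multi-task APA with partial diffusion

The algorithm of [1] starts from $w_k(0)=0$ and repeats

$$\begin{aligned}
\psi_k&=w_k(n)+\mu W_k(n)[\mathbf d_k(n)-U_k(n)w_k(n)]+\mu\eta\sum_l\rho_{kl}S_l(n)[w_l(n)-w_k(n)],\\
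w_k(n+1)&=\psi_k+\sum_l a_{kl}S_l(n)(\psi_l-\psi_k).
\end{aligned}\tag{2}$$

The matrix $A=[a_{kl}]$ is symmetric and stochastic, and is positive exactly on the diagonal and on the pairs $k\sim l$. The weights $\rho_{kl}\ge0$ are positive exactly on the pairs $k\leftrightarrow l$, and $\rho_k=\sum_l\rho_{kl}\le1$. They need not be symmetric. This covers the Metropolis and regularization weights used in [1].

A *selection scheme* is given by a random orthogonal projection $S$ with $E[S]=pI$, $p>0$. The matrices $S_k(n)$ have the law of $S$, are independent over time, and are independent of the data. The scheme is *coordinated* if all nodes use the same matrix, and *uncoordinated* if they draw independently. Sending $S\psi$ takes $\operatorname{rank}S$ numbers. There are three main examples.

- **Entry selection.** $S$ keeps a uniformly random set of $M$ entries, where $1\le M<L$.
- **All-or-nothing selection.** $S=I$ with probability $p$, and $S=0$ otherwise. The second moments that [1] assigns to its periodic scheme are those of this rule, coordinated. Full diffusion is the case $p=1$.
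- **Even–odd selection.** $S=(I\pm J)/2$ with a fair random sign, where $J$ reverses the order of the taps.

### B. Input model and performance measures

The excess mean-square error (EMSE) at node $k$ is

$$\zeta_k(n)=E\big(\mathbf u_k^T(n)[w_k(n)-w_k^\star]\big)^2.$$

Except in Section III-A, the inputs are

$$u_k(n)=\sum_{r=1}^q\alpha_r\cos(\omega_rn+\theta_{k,r})+\tau z_k(n),\qquad 2\le2q<\min(L,P).\tag{3}$$

Here $\alpha_r>0$, and the frequencies $\omega_r\in(0,\pi)$ are distinct. The phases are uniform, the $z_k(n)$ are standard Gaussian, and all of these variables are independent. The parameters satisfy

$$0<\mu\le1,\qquad0\le\eta\le\tfrac14,\qquad0<\tau\le\tau_0,\qquad\tau^2\le\varepsilon\le1,\tag{4}$$

where $\tau_0\le1$ is a small constant fixed in Section III-E. We abbreviate

$$\kappa=\tau^{-2},\qquad g=\tau^2/\varepsilon,\qquad\lambda=\tau/\varepsilon,\qquad\Lambda=1+\lambda^2,\qquad\gamma=\mu\eta .$$

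The positive constants $c$ and $C$ may change from line to line. They and $\tau_0$ depend only on the network and its weights, on $L$ and $P$, on the sinusoids and on the scheme. In particular, they do not depend on $\mu,\eta,\varepsilon,\tau,\sigma$ or the tasks. We write $a\asymp b$ for $cb\le a\le Cb$.

Let $V\subset\mathbb R^L$ be the span of the real and imaginary parts of the vectors $(e^{\mathrm i\omega_rj})_{0\le j<L}$. Let $V'\subset\mathbb R^P$ be the same space for length $P$. Denote their orthogonal projectors by $\Pi$ and $\Pi'$, and the complementary projectors by $\Pi_\perp$ and $\Pi'_\perp$.

Write $U_k=X_k+\tau Y_k$, where $X_k$ comes from the sinusoids and $Y_k$ from $z_k$. The matrix $X_k$ factors into two Vandermonde matrices and a diagonal matrix whose entries have moduli $\alpha_r/2$. So for all phases it has row space $V$, column space $V'$, and nonzero singular values in $[c,C]$. Any $2q$ consecutive rows also span $V$, with singular values in $[c,C]$. The input covariance is therefore $R=R_0+\tau^2I$ with $c\Pi\preceq R_0\preceq C\Pi$, and its eigenvalue spread is of order $\kappa$.

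We will show that

$$\lim_{n\to\infty}\frac1N\sum_k\zeta_k(n)=\sigma^2\mathcal M+\zeta_{\rm task},\tag{5}$$

where $\zeta_{\rm task}$ is the limit for noise-free data. The coefficient $\mathcal M$ is the *misadjustment*.

The *learning time* $T$ is defined for noise-free data and equal tasks. It is the least $n$ at which the mean-square weight error is at most a quarter of its initial value, for every deterministic initial error.

## III. Performance Analysis

### A. A Bound for Arbitrary Stationary Inputs

The sample $\nu_l(n)$ is not used before iteration $n$. For $l\sim k$, it enters $w_k(n+1)$ only through the term $\mu a_{kl}S_l(n)h_l(n)\nu_l(n)$. Conditioning on everything except the noise at time $n$ gives

$$\zeta_k(n+1)\ge\mu^2\sigma^2\sum_{l\sim k}a_{kl}^2\,E\big(\mathbf u_k^T(n+1)S_l(n)h_l(n)\big)^2.\tag{6}$$

Under entry selection, one given entry is sent with probability $p=M/L$. Two given entries are both sent with probability $p_2=p(M-1)/(L-1)$. So for fixed vectors $u$ and $h$,

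$$E(u^TSh)^2=p_2(u^Th)^2+(p-p_2)\sum_ju_j^2h_j^2 .$$

Suppose the inputs are stationary with unit power. Since $\mathbf u_k$ and $h_l$ are independent, the expectation in (6) is at least $(p-p_2)E\|h_l\|^2$.

Define the prediction gain $G_l$ of order $P-1$ by

$$1/G_l=\min_{f\in\mathbb R^P,\ f_0=1}E\Big(\sum_if_iu_l(n-i)\Big)^2,$$

and let $f$ be a minimizer. If $\varepsilon=0$ and $U_l$ has full row rank, then $f^TU_lh_l=f^Te_0=1$. Hence $\|h_l\|^2\ge\|U_l^Tf\|^{-2}$. Since $E\|U_l^Tf\|^2=L/G_l$, Jensen's inequality gives $E\|h_l\|^2\ge G_l/L$. This proves the following.

**Theorem 1.** *Let the inputs be stationary with unit power, let every $U_l(n)$ have full row rank almost surely, and let $\varepsilon=0$. Under coordinated or uncoordinated entry selection, for all $\mu$, $\eta$ and $n\ge1$,*

$$\frac{\zeta_k(n)}{\sigma^2}\ge\mu^2\,\frac{M(L-M)}{L^2(L-1)}\sum_{l\sim k}a_{kl}^2G_l .$$

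For a Gaussian AR(1) input with pole $a$ and $2\le P\le L$, we have $G_l=1/(1-a^2)$. So at any fixed step size, the EMSE of the cluster neighbors of $l$ is unbounded as $|a|\to1$.

From now on, (3) and (4) are assumed.

### B. Network Global Model

Let $\mathcal Z$ and $\mathcal W$ be block diagonal with blocks $Z_k$ and $W_k$. The projector $\Pi$ acts blockwise on stacked vectors. Define

$$(\mathcal By)_k=y_k+\sum_la_{kl}S_l(y_l-y_k),\qquad(\mathcal Qy)_k=\sum_l\rho_{kl}S_l(y_l-y_k),$$

and $\mathcal G=\mathcal B(I+\gamma\mathcal Q-\mu\mathcal Z)$. Put $y=w-\mathbf 1\otimes w_1^\star$ and $b=\mathbf 1\otimes w_1^\star-w^\star$. The weight error is $x=w-w^\star=y+b$, and (2) becomes

$$y(n+1)=\mathcal G(n)y(n)-\mu\mathcal B(n)\mathcal Z(n)b+\mu\mathcal B(n)\mathcal W(n)\mathbf v(n).\tag{7}$$

Let $E_S$ denote expectation over the selections. Put $Q=[\rho_{kl}]-\operatorname{diag}(\rho_k)$ and $\bar B=(1-p)I+pA$.

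For a coordinated scheme, $\mathcal B\mathcal Q=AQ\otimes S$. For an uncoordinated scheme, the rows of $\mathcal B$ in a cluster use only that cluster's selections, while the same rows of $\mathcal Q$ use only those of other clusters. Set $A'=A$ in the first case and $A'=\bar B$ in the second. Then

$$\bar{\mathcal G}=E_S\mathcal G=H\otimes I-\mu(\bar B\otimes I)\mathcal Z,\qquad H=\bar B+\gamma pA'Q .\tag{8}$$

The matrix $H$ equals $(1-p)I+pA(I+\gamma Q)$ or $\bar B(I+\gamma pQ)$, so it is stochastic.

We claim that $H$ has a stationary probability vector $\pi$ with all $\pi_k\ge c$. If $\gamma=0$, take the uniform vector. Otherwise take any stationary probability vector. Since $H_{kl}\ge c$ for $k\sim l$, its entries within a cluster are comparable.

Let $\Omega$ be a union of clusters. The stationary flow out of $\Omega$ is at most $\gamma\pi(\Omega)$. The flow into $\Omega$ is at least $c\gamma\pi_k$ for each outside node $k$ adjacent to $\Omega$. The two flows are equal, so $\pi_k\le C\pi(\Omega)$. Starting from any cluster and adding adjacent clusters one at a time, we find that every cluster has mass at least $c$. This proves the claim.

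Write $\|y\|_\pi^2=\sum_k\pi_k\|y_k\|^2$, and define

$$D_{\rm in}=\sum_{k\sim l}\|y_k-y_l\|^2,\qquad D_{\rm out}=\sum_{k\leftrightarrow l}\|y_k-y_l\|^2,\qquad\mathcal E=D_{\rm in}+\gamma D_{\rm out}+\mu x^T\mathcal Zx .$$

The next inequality plays the role of the energy relation in [7].

**Lemma 1.** *Fix $y$, $b$ and any block diagonal $\mathcal Z$ with $0\preceq\mathcal Z\preceq I$. Let $x=y+b$ and $y^+=\mathcal Gy-\mu\mathcal B\mathcal Zb$. Then*

$$E_S\|y^+\|_\pi^2\le\|y\|_\pi^2-c\,\mathcal E+C\mu\,b^T\mathcal Zb,\qquad\|y^+-y\|^2\le C\mathcal E .$$

*Proof.* Put $\phi=y+\gamma\mathcal Qy-\mu\mathcal Zx$, so that $y^+=\mathcal B\phi$. We have

$$\|\phi-y\|^2\le C(\gamma D_{\rm out}+\mu x^T\mathcal Zx),\qquad\|(\mathcal B-I)y\|^2\le CD_{\rm in}.\tag{9}$$

This gives the second assertion.

For the first, we use twice the following inequality for convex weights $\beta_i$, valid in any Euclidean norm:

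$$\Big\|\sum_i\beta_iv_i\Big\|^2\le\sum_i\beta_i\|v_i\|^2-\beta_0\sum_i\beta_i\|v_i-v_0\|^2 .\tag{10}$$

*Combination step.* We have $y_k^+=\sum_la_{kl}[(I-S_l)\phi_k+S_l\phi_l]$, and the two terms in each bracket are orthogonal. Apply (10) with $v_0=\phi_k$ and sum with weights $\pi_k$. This gives

$$E_S\|y^+\|_\pi^2\le E_S\sum_k\phi_k^T\Theta_k\phi_k-c\Delta_1,\qquad\Delta_1=\sum_{k\sim l}E_S\|S_l(\phi_l-\phi_k)\|^2 .$$

For a coordinated scheme, $\Theta_k=\pi_k(I-S)+(A\pi)_kS$. For an uncoordinated scheme, $\Theta_k=(\bar B\pi)_kI$, because the selections of a cluster are independent of its vectors $\phi_k$. In both cases $\Theta_k\succeq cI$, it commutes with every $S_l$, and

$$E_S\Theta_k=(\bar B\pi)_kI,\qquad E_S[\Theta_kS_l]=p(A'\pi)_kI .$$

*Adaptation step.* Let $\mu'=\mu/(1-\gamma)\le4/3$ and $t_k=y_k-\mu'Z_kx_k$. Then

$$\phi_k=(1-\gamma)t_k+\gamma(1-\rho_k)y_k+\gamma\sum_l\rho_{kl}[(I-S_l)y_k+S_ly_l].$$

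Apply (10) in the $\Theta_k$-norm with $v_0=t_k$. By the definition of $H$,

$$E_S\sum_k\phi_k^T\Theta_k\phi_k\le\sum_l(\pi^TH)_l\|y_l\|^2+(1-\gamma)\sum_k(\bar B\pi)_k\big(\|t_k\|^2-\|y_k\|^2\big)-c\Delta_2,$$

where $\Delta_2=\gamma\sum_{k\leftrightarrow l}E_S\|S_l(y_l-y_k)+\mu'Z_kx_k\|^2$. The first sum equals $\|y\|_\pi^2$. Since $Z_k^2\preceq Z_k$,

$$\|t_k\|^2-\|y_k\|^2\le-\tfrac23\mu'x_k^TZ_kx_k+2\mu'b_k^TZ_kx_k\le-\tfrac13\mu'x_k^TZ_kx_k+3\mu'b_k^TZ_kb_k .$$

The total decrease is therefore at least $c(\mu x^T\mathcal Zx+\Delta_2+\Delta_1)-C\mu b^T\mathcal Zb$. From $E[S]=pI$ and (9),

$$\gamma D_{\rm out}\le C(\Delta_2+\mu x^T\mathcal Zx),\qquad D_{\rm in}\le C(\Delta_1+\gamma D_{\rm out}+\mu x^T\mathcal Zx).$$

Hence $\mathcal E\le C(\mu x^T\mathcal Zx+\Delta_2+\Delta_1)$, which completes the proof. ∎

### C. The Projection Gain

Let $\chi=\chi(n)$ denote any quantity of the form $C(1+\sum_k\|Y_k(n)\|)^C$. All its moments are finite. Dropping the indices, define

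$$Z^0=X^TX(\varepsilon I+X^TX)^{-1},\qquad\hat Y=\Pi'_\perp Y\Pi_\perp,\qquad\hat W=(I+g\hat Y^T\hat Y)^{-1}\hat Y^T .$$

Since $\varepsilon\le1$, we have $c\Pi\preceq Z^0\preceq\Pi$.

**Lemma 2.**

(a) *$\|\Pi W\|\le\chi$ and $\|W-\lambda\hat W\|\le\chi$. In particular, $\|W\|^2\le\Lambda\chi$.*

(b) *$\|\Pi Z-Z^0\|\le\tau\chi$.*

(c) *$E[Z\mid\theta]\succeq cgI$, and $E[v^TZv]\le Cg\|v\|^2$ for $v\perp V$.*

(d) *If $S\Pi\ne\Pi S$ with positive probability, then $E\|\Pi(S-tI)h\|^2\ge c\lambda^2-C$ for $t\in\{0,p\}$.*

*Proof.* (a) We have $\|UW\|\le1$, $\|W\|\le1/(2\sqrt\varepsilon)$ and $\tau\le\sqrt\varepsilon$. The identity $\Pi W=X^+(UW-\tau YW)$, where $X^+$ is the pseudoinverse, gives the first bound.

Let $F=I-UW$. Then $\|F\|\le1$ and $\varepsilon W=U^TF$. So $X^TF=\varepsilon W-\tau Y^TF$, which gives $\|\Pi'F\|\le\sqrt\varepsilon\,\chi$. Consequently

$$\varepsilon\Pi_\perp W=\tau\Pi_\perp Y^TF=\tau\hat Y^TF+O(\varepsilon\chi).$$

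Since $\hat Y^TX=0$, the first bound also gives

$$\hat Y^TF=\hat Y^T-\tau\hat Y^TYW=\hat Y^T-\tau\hat Y^T\hat Y\,\Pi_\perp W+O(\tau\chi).$$

Thus $(\varepsilon I+\tau^2\hat Y^T\hat Y)\Pi_\perp W=\tau\hat Y^T+O(\varepsilon\chi)$. Inverting the matrix on the left proves the second bound.

(b) The resolvent identity gives

$$\Pi Z-Z^0=\big[\Pi(\varepsilon I+X^TX)^{-1}\big]\big[U^TU-X^TX\big]\big[\varepsilon(\varepsilon I+U^TU)^{-1}\big].$$

The three factors have norms at most $C$, $\tau\chi$ and $1$.

(c) For nonzero $f$ and $v$, the quantity $f^TYv$ is a nonzero linear form in the samples of $z$, because its coefficients are the convolution $f*v$. Fix a unit vector $f\perp V'$. By the Cauchy–Schwarz inequality,

$$v^TZv\ge\frac{(f^TUv)^2}{\varepsilon+\|U^Tf\|^2}\ge g\,\frac{(f^TYv)^2}{1+\|Y\|^2}.$$

The expectation of the last fraction is a fixed positive definite form in $v$, and $Y$ is independent of the phases. For $v\perp V$, we have $v^TZv\le\|Uv\|^2/\varepsilon=g\|Yv\|^2$.

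(d) Put $\hat h=\hat We_0\in V^\perp$ and $f=\Pi'_\perp e_0$. A vector in $V'$ with $2q$ consecutive zeros vanishes, so $e_0\notin V'$ and $f\ne0$.

Let $v\perp V$ be a unit vector and let $g\in[0,1]$. Near $Y=0$ we have $v^T\hat h=f^TYv+O(\|Y\|^3)$, so $E(v^T\hat h)^2>0$. This expectation is continuous in $(v,g)$ by dominated convergence. Compactness gives $E[\hat h\hat h^T]\succeq c\Pi_\perp$. Therefore

$$E\|\Pi(S-tI)\hat h\|^2=E\|\Pi S\hat h\|^2\ge c\,E\|\Pi S\Pi_\perp\|_F^2>0 .$$

Substituting $h=\lambda\hat h+O(\chi)$ finishes the proof. ∎

Let $\mathcal G^0$ and $\bar{\mathcal G}^0$ be $\mathcal G$ and $\bar{\mathcal G}$ with $Z_k^0$ in place of $Z_k$. Lemma 1 and Jensen's inequality give

$$\|\bar{\mathcal G}^0y\|_\pi^2\le E_S\|\mathcal G^0y\|_\pi^2\le(1-c\mu)^2\|y\|_\pi^2\qquad\text{for }y\in V^N.\tag{11}$$

In the same way, $\|\bar{\mathcal G}y\|_\pi\le\|y\|_\pi$ for every $y$.

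### D. Transient Behavior Analysis

Let $\mathcal F_n$ be generated by the phases, all the noise, and the variables $z_k(m)$ and $S_k(m)$ with $m<n$. Put $n_0=L+P$. Then $Y_k(n+n_0)$ is independent of $\mathcal F_n$. If $x(0)$ is $\mathcal F_0$-measurable, Lemma 2(c) gives

$$cg\,E\|x(0)\|^2\le E[x^T(0)\mathcal Z(n_0)x(0)]\le2E[x^T(n_0)\mathcal Z(n_0)x(n_0)]+2E\|x(n_0)-x(0)\|^2.\tag{12}$$

Consider the homogeneous recursion $x(n+1)=\mathcal G(n)x(n)$. By Lemma 1, the right side of (12) is at most

$$\frac C\mu\sum_{m=0}^{n_0}E\,\mathcal E(m)\le\frac C\mu\big(E\|x(0)\|_\pi^2-E\|x(n_0+1)\|_\pi^2\big).$$

The sequence $E\|x(n)\|_\pi^2$ is nonincreasing. Repeating the argument on successive blocks gives

$$E\|x(n)\|^2\le Ce^{-c\mu gn}E\|x(0)\|^2.\tag{13}$$

By Jensen's inequality, (13) also holds for the recursion with $\bar{\mathcal G}$ in place of $\mathcal G$.

For a converse, start from $x(0)=b=\mathbf 1\otimes v$, where $v\perp V$ is a unit vector. Then $y=x-b$ obeys (7) without noise, and $y(0)=0$. Lemmas 1 and 2(c) give $E\|y(n)\|^2\le C\mu gn$. So the error cannot fall to a quarter of its initial value before time $c/(\mu g)$. Together with (13), this proves

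$$T\asymp\frac1{\mu g}.\tag{14}$$

### E. Mean-Square Error Behavior Analysis

**1) The steady state.** By (13), the series obtained by iterating (7) into the past converges in $L^2$ to a stationary solution. Its weight error is the sum of a task part, obtained with $\mathbf v=0$, and a noise part, obtained with $b=0$. The noise part has mean zero given the inputs and selections, so the two EMSEs add. By linearity we take $\sigma=1$.

To handle the reuse of noise samples, write

$$\mathcal W(n)\mathbf v(n)=\sum_{i=0}^{P-1}\xi^{(i)}(n),\qquad\xi_k^{(i)}(n)=W_k(n)e_i\,\nu_k(n-i).$$

The response to $\xi=\xi^{(i)}$ at time $n$ involves only noise from before time $n-i$. Hence $\xi(n)$ has mean zero given that response, the inputs and the selections. By Lemma 2(a),

$$E\|\xi\|^2\le C\Lambda,\qquad E\|\Pi\xi\|^2\le C .$$

All upper bounds below concern nonnegative quadratic forms. It suffices to prove them for one such response, at the cost of a factor $P^2$.

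Set $\beta=\mu\Lambda$ for the noise part and $\beta=\|b\|^2$ for the task part. Stationarity and Lemma 1 give

$$E\,\mathcal E\le C\mu\beta,\qquad E\|x(n+1)-x(n)\|^2\le C\mu\beta.\tag{15}$$

Then (12) gives $E\|x\|^2\le C\beta/g$. The transition matrices are bounded, so

$$\|y(n)\|\le C\|y(n-n_0)\|+C\mu\sum_{m=n-n_0}^{n-1}\big(\|b\|+\|\xi(m)\|\big).$$

Since $\chi(n)$ is independent of $y(n-n_0)$, it follows that $E[\chi\|x\|^2]\le C\beta/g$. The same argument, applied to a homogeneous solution, shows that the initial condition has a vanishing effect on the EMSE. This proves (5).

Next,

$$(\mathbf u_k^Tx_k)^2\le(\varepsilon+\|U_k\|^2)\,x_k^TZ_kx_k\le Cx_k^TZ_kx_k+\tau^2\chi\|x_k\|^2 .$$

Since $\tau^2/g=\varepsilon\le1$, the expectation is at most $C\beta$. For every scheme, therefore,

$$\mathcal M\le C\mu\Lambda,\qquad\zeta_{\rm task}\le C\max_{k,l}\|w_k^\star-w_l^\star\|^2.\tag{16}$$

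From now on $x$ denotes the noise part, or one of its $P$ components in the upper bounds. Because $\varepsilon\Lambda=\varepsilon+g\le2$, we have

$$\tau^2E[\chi\|x\|^2]\le C\mu,\qquad\text{and hence}\qquad\mathcal M\le CE\|\Pi x\|^2+C\mu.\tag{17}$$

**2) Upper bound when $S$ commutes with $\Pi$.** In this case

$$\Pi x(n+1)=\mathcal G^0\Pi x+\mu\mathcal B(\mathcal Z^0-\Pi\mathcal Z)x+\mu\mathcal B\Pi\xi .$$

By Lemma 2(b) and (17), the middle term has $L^2$ norm at most $C\mu^{3/2}$. The last term is orthogonal to the other two. Let $a^2=E\|\Pi x\|_\pi^2$. Stationarity and (11) give

$$a^2\le\big((1-c\mu)a+C\mu^{3/2}\big)^2+C\mu^2\le(1-c\mu)a^2+C\mu^2 .$$

So $a^2\le C\mu$, and by (17),

$$\mathcal M\le C\mu.\tag{18}$$

**3) Upper bound for coordinated schemes.** Let $\varphi_j$ be the average of $\Pi x_k$ over cluster $j$. Since $A$ is symmetric and $S$ is common to all nodes, $\mathcal B$ preserves cluster averages. Hence

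$$\varphi_j(n+1)=(I-\mu\bar Z_j^0)\varphi_j+\gamma p\sum_{j'}\bar\rho_{jj'}(\varphi_{j'}-\varphi_j)+\mu r_j+\delta_j .$$

Here $\bar Z_j^0$, $\bar\rho_{jj'}$ and $\delta_j$ are the averages, over $k$ in cluster $j$, of

$$Z_k^0,\qquad\sum_{l\in\text{cluster }j'}\rho_{kl},\qquad\gamma\Pi(S-pI)\sum_l\rho_{kl}(x_l-x_k)+\mu\Pi\xi_k .$$

The remainder $r_j$ comes from replacing $\Pi Z_k$ by $Z_k^0$ and each $x_k$ by its cluster average. So $\|r\|^2\le\tau^2\chi\|x\|^2+CD_{\rm in}$. By (15) and (17),

$$E\|r\|^2\le C(\mu+\mu^2\Lambda),\qquad E\|\delta\|^2\le C(\gamma^2ED_{\rm out}+\mu^2)\le C(\mu^3\Lambda+\mu^2).$$

The homogeneous part of this recursion depends only on the phases. On vectors with blocks in $V$, its block maximum norm is at most $\max(1-c\mu,\ \mu+2\gamma-1)$, which is at most $1-c\mu$ for a smaller $c$. Given the inputs, the $\delta(n)$ are martingale differences.

Iterate the recursion, using the triangle inequality for $r$ and orthogonality for $\delta$. This gives

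$$E\|\varphi\|^2\le CE\|r\|^2+C\mu^{-1}E\|\delta\|^2\le C(\mu+\mu^2\Lambda).$$

Since $\|\Pi x\|^2\le C\|\varphi\|^2+CD_{\rm in}$, (15) and (17) yield

$$\mathcal M\le C(\mu+\mu^2\lambda^2).\tag{19}$$

**4) Lower bound for every scheme.** We adapt the usual Gauss–Markov argument: a filter that follows a change of the parameter must also follow the noise.

The average $\bar x=E_Sx$ obeys

$$\bar x(n+1)=\bar{\mathcal G}(n)\bar x(n)+\mu(\bar B\otimes I)\mathcal W(n)\mathbf v(n).$$

Thus $\mathbf u_1^T(0)\bar x_1(0)=\sum_l\sum_{m<0}\Gamma_{lm}\nu_l(m)$, where the coefficients depend only on the inputs. Jensen's inequality gives $E\sum\Gamma_{lm}^2\le N\mathcal M$.

Let $s\in V$ be the sinusoidal part of $\mathbf u_1(0)$, and fix an integer $K\ge1$. Let $\hat x$ be the response of the averaged recursion to the test sequence

$$\nu_l(m)=\mathbf u_l^T(m)s\quad\text{for }-K-P\le m<0,\qquad\nu_l(m)=0\quad\text{otherwise}.$$

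Put $\tilde x=\hat x-\mathbf 1\otimes s$. Applying Lemma 2(a) and (b) over the first $P$ steps gives

$$\|\tilde x(-K)\|_{L^2}\le C(1+\mu\lambda),\qquad E\|\Pi\tilde x(-K)\|\le C .$$

For $-K\le m<0$ we have $\mathbf v_l(m)=U_l(m)s$, so $\tilde x(m+1)=\bar{\mathcal G}(m)\tilde x(m)$. Since $\tau\lambda=g$, (13) gives

$$\tau\|\tilde x(m)\|_{L^2}\le C(\tau+\mu g)e^{-c\mu g(m+K)}\le C\Big(\tau+\frac1{1+m+K}\Big),\qquad-K\le m\le0 .$$

By (11) and Lemma 2(b),

$$E\|\Pi\tilde x(m+1)\|_\pi\le(1-c\mu)E\|\Pi\tilde x(m)\|_\pi+C\mu\tau\|\tilde x(m)\|_{L^2}.$$

Iterating, and splitting the resulting sum at $m=-K/2$, we obtain

$$E|\mathbf u_1^T(0)\tilde x_1(0)|\le CE\|\Pi\tilde x(0)\|+C\tau\|\tilde x(0)\|_{L^2}\le C\big(e^{-c\mu K}+\tau+K^{-1}\big).$$

On the other hand, $E[\mathbf u_1^T(0)s]=\operatorname{tr}R_0\ge c$. Choose $K=\lceil K_0/\mu\rceil$ with a large constant $K_0$, and choose $\tau_0$ small. The Cauchy–Schwarz inequality then gives

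$$c\le E[\mathbf u_1^T(0)\hat x_1(0)]=E\sum_l\sum_{m=-K-P}^{-1}\Gamma_{lm}\mathbf u_l^T(m)s\le C\sqrt{\mathcal MK}.$$

Therefore

$$\mathcal M\ge c\mu.\tag{20}$$

**5) Lower bound when $S$ does not commute with $\Pi$.** Suppose that $S\Pi\ne\Pi S$ with positive probability, and that there is an edge $k\sim l$. In (6), the vector $\mathbf u_k$ is independent of $S_lh_l$ and has covariance $R\succeq c\Pi$. Lemma 2(d) gives $\mathcal M\ge\mu^2(c\lambda^2-C)$. Combining this with (20), we get

$$\mathcal M\ge c(\mu+\mu^2\lambda^2).\tag{21}$$

**6) Accumulation under uncoordinated selection.** Keep the assumptions of step 5 and let the scheme be uncoordinated. We claim that

$$\mathcal M\ge c\mu\Lambda.\tag{22}$$

If $\lambda$ is bounded above by a constant, this follows from (20). If $\mu$ is bounded below by a constant, it follows from (21). So we may assume that $\lambda$ is large and $\mu$ is small.

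Let $\mathcal H_n$ be generated by all the data and by the selections before time $n$. Put

$$\varrho(n)=x(n+1)-E[x(n+1)\mid\mathcal H_n],\qquad\ell(x)=\sum_k\pi_k\Pi x_k .$$

Since $x(n)$ is $\mathcal H_n$-measurable, (15) gives $E\|\varrho\|^2\le C\mu^2\Lambda$.

Fix a node $l$ that has a neighbor in its cluster. The coefficient of $\nu_l(n)$ in $\ell(\varrho(n))$ is

$$\mu\,\Pi\Big[\Big(\sum_{k\sim l}\pi_ka_{kl}\Big)(S_l-pI)-\pi_l\sum_{k\sim l}a_{lk}(S_k-pI)\Big]h_l .$$

The matrices $S_k-pI$ are independent and have mean zero. So Lemma 2(d) gives $E\|\ell(\varrho)\|^2\ge c\mu^2\Lambda$ for large $\lambda$.

Up to an $\mathcal H_{-K}$-measurable term, $x(0)$ is the sum of the martingale differences

$$\bar{\mathcal G}(-1)\cdots\bar{\mathcal G}(m+1)\varrho(m),\qquad-K\le m<0 .$$

The matrices $\bar{\mathcal G}$ do not increase the $\pi$-norm. Also, (8) and $\pi^TH=\pi^T$ give $\|\ell(\bar{\mathcal G}y)-\ell(y)\|\le C\mu\|y\|$. Hence

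$$E\|\ell(x(0))\|^2\ge K\mu^2\Lambda\,\big[c-C(\mu K)^2\big].$$

Taking $K=\lfloor c_1/\mu\rfloor$ with a small constant $c_1$ gives $E\|\Pi x\|^2\ge c\mu\Lambda$.

It remains to pass from $\Pi x$ to the EMSE. The sinusoidal parts of $2q$ consecutive regressors span $V$ with singular values at least $c$. Therefore

$$\|\Pi x_k(0)\|^2\le C\sum_{i=0}^{2q-1}\Big[(\mathbf u_k^T(i)x_k(i))^2+\tau^2\chi(i)\|x_k(i)\|^2+\|x_k(i)-x_k(0)\|^2\Big].$$

By (15), (17) and (21), we get $E\|\Pi x\|^2\le C(\mathcal M+\mu+\mu^2\Lambda)\le C\mathcal M$. This proves (22).

Equations (14), (16) and (18)–(22) give the main result.

**Theorem 2.** *Under the assumptions of Section II, including (3) and (4), the limit (5) exists, and*

$$T\asymp\frac{\varepsilon}{\mu\tau^2},\qquad\zeta_{\rm task}\le C\max_{k,l}\|w_k^\star-w_l^\star\|^2 .$$

(i) *If $S\Pi=\Pi S$ almost surely, then $\mathcal M\asymp\mu$.*

*Otherwise, provided that some cluster has at least two nodes:*

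(ii) *a coordinated scheme has $\mathcal M\asymp\mu+\mu^2\tau^2/\varepsilon^2$;*

(iii) *an uncoordinated scheme has $\mathcal M\asymp\mu+\mu\tau^2/\varepsilon^2$.*

All-or-nothing selection falls under (i). So does a non-cooperative filter, which is the case $N=1$, $S=I$.

Entry selection never falls under (i). Its masks span all diagonal matrices, so commutation would make $\Pi$ diagonal. Every diagonal entry of $\Pi$ is positive, so this would force $\Pi=I$, contrary to $2q<L$.

A larger $\varepsilon$ reduces the leak but slows learning. Theorem 2 determines the best compromise.

**Corollary.** *In the setting of Theorem 2, fix $\eta$ and a target $\mathcal M_0\in(0,1]$. Let $T^\ast$ be the least learning time over all $\mu$ and $\varepsilon$ in (4) for which $\mathcal M\le\mathcal M_0$. In cases (i), (ii) and (iii) respectively,*

$$T^\ast\asymp\frac1{\mathcal M_0},\qquad T^\ast\asymp\frac1{\mathcal M_0}+\sqrt{\frac\kappa{\mathcal M_0}},\qquad T^\ast\asymp\frac{\sqrt\kappa}{\mathcal M_0}.$$

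*Proof.* We have $T\asymp\sqrt\kappa/(\mu\lambda)$, where $\lambda$ ranges over $[\kappa^{-1/2},\kappa^{1/2}]$. The constraint forces $\mu\le C\mathcal M_0$ in all cases. It also forces $\mu\lambda\le C\sqrt{\mathcal M_0}$ in case (ii), and $2\mu\lambda\le\mu\Lambda\le C\mathcal M_0$ in case (iii). These give the lower bounds.

They are attained with $\mu=c\mathcal M_0$ and with $\lambda$ equal to $\sqrt\kappa$, $\min(\sqrt\kappa,\mathcal M_0^{-1/2})$ and $1$, respectively. ∎

### F. Schemes That Are Robust at Every Frequency

The frequencies are usually unknown, so we now find the schemes that always fall under case (i). Reversal maps a sinusoid to another of the same frequency. Hence $JV=V$, and the four projections

$$0,\qquad I,\qquad\tfrac12(I+J),\qquad\tfrac12(I-J)\tag{23}$$

commute with $\Pi$ for every choice of frequencies.

For the converse, take $q=1$ and write $\Pi_\omega$ for $\Pi$. Put $t_j=j-(L-1)/2$. The range of $\Pi_\omega$ has the orthogonal basis

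$$v_\omega^+=(\cos\omega t_j)_j,\qquad v_\omega^-=(\sin\omega t_j)_j,$$

of which the first vector is even and the second odd.

The function $E\|S\Pi_\omega-\Pi_\omega S\|_F^2$ is rational in $e^{\mathrm i\omega/2}$. If it has infinitely many zeros in $(0,\pi)$, it vanishes identically. By continuity, almost every realization of $S$ then commutes with all $\Pi_\omega$. Fix such a realization.

Let $0<\omega<\pi/L$ and $\omega'=\omega+2\pi/L$. Since $L\ge3$, we have $\omega'<\pi$. Define

$$\mathcal D(t)=\sum_j\cos(t\,t_j)=\frac{\sin(Lt/2)}{\sin(t/2)}.$$

Since $\mathcal D(\omega'-\omega)=0$,

$$\langle v_\omega^\pm,v_{\omega'}^\pm\rangle=\pm\tfrac12\mathcal D(\omega+\omega'),\qquad\|v_\omega^\pm\|^2=\tfrac12\big(L\pm\mathcal D(2\omega)\big).$$

Thus $v_\omega^\pm$ are eigenvectors of $\Pi_\omega\Pi_{\omega'}\Pi_\omega$, with eigenvalues

$$\frac{\mathcal D(\omega+\omega')^2}{(L\pm\mathcal D(2\omega))(L\pm\mathcal D(2\omega'))}.$$

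Because $\sin L\omega>0$, the numerator is nonzero, and both $\mathcal D(2\omega)$ and $\mathcal D(2\omega')$ are positive. So the two eigenvalues are nonzero and distinct. All other eigenvalues are zero.

The matrix $S$ commutes with $\Pi_\omega\Pi_{\omega'}\Pi_\omega$, so $v_\omega^+$ and $v_\omega^-$ are eigenvectors of $S$. The corresponding eigenvalues lie in $\{0,1\}$ and are continuous in $\omega$, hence constant. By the Vandermonde determinant, the vectors $v_\omega^\pm$ with $0<\omega<\pi/L$ span $\mathbb R^L$. So $S$ acts as $0$ or $I$ on the even vectors, and likewise on the odd vectors. It is therefore one of the matrices (23). With Theorem 2, this proves the following.

**Theorem 3.** *Assume the setting of Theorem 2, with some cluster having at least two nodes.*

(a) *If $S$ is almost surely one of the matrices (23), then $\mathcal M\asymp\mu$ for every input of the form (3).*

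(b) *For every other selection scheme, and for all but finitely many $\omega\in(0,\pi)$, the input with one sinusoid at $\omega$ gives $\mathcal M\ge c\mu^2\kappa$ at $\varepsilon=\tau^2$.*

Since $E[S]=pI$, a scheme as in (a) must sometimes send the even part. Its longest message therefore has at least $\lceil L/2\rceil$ numbers. Even–odd selection attains this minimum by sending the sums or the differences of mirrored taps.

## IV. Illustrative Results

No simulations are reported here. We instead apply the theorems to the parameters used in [1], namely $L=256$, $P=8$ and $\eta=0.0018$. Theorem 2 then covers inputs with up to three sinusoids. We make the following observations.

- **Cooperation can be worse than isolation.** Fix $\mu$ and take $\varepsilon=\tau^2$. As $\kappa\to\infty$, the EMSE stays bounded without cooperation and with all-or-nothing selection. It grows linearly in $\kappa$ under entry selection, even when 255 of the 256 entries are sent.
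- **Convergence speed does not reveal the loss.** With the same tuning, every scheme has learning time of order $1/\mu$.
- **The loss can be avoided at the same load.** Even–odd selection and entry selection with $M=128$ both send 128 numbers per message. Without coordination, their misadjustments have orders $\mu$ and $\mu\kappa$.
- **For long filters, the explicit bound needs strong correlation.** Take a fully connected three-node cluster with weights $1/3$, a common prediction gain $G$, $M=128$ and $\varepsilon=0$. Theorem 1 gives $\zeta_k/\sigma^2\ge\mu^2G/4590$. This counts the leak of a single iteration only.

## V. Conclusions

We determined, up to constant factors, the misadjustment and learning time of multi-task partial diffusion APA for sinusoids over a weak white floor. No independence between regressors and estimates was assumed. Robustness to these inputs is kept by all-or-nothing and even–odd selection. It is lost under entry selection, more severely without coordination, and retuning within (4) does not restore it.

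For general stationary inputs we proved only the lower bound of Theorem 1. The dependence of the constants in Theorem 2 on $L$, $M$ and $N$ was not tracked. Deterministic schedules and schemes with memory are not covered.
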